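# How Long Does It Take to Learn a Reciprocal Opponent?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the repeated Prisoner's Dilemma, an agent may need exponential time to find a good response to an unknown finite automaton. The standard examples hide a password, and punish the agent for cooperating where the password calls for defection.

This paper considers *reciprocal* automata, which never answer more cooperation with less. For connected deterministic reciprocal automata with at most $Q$ states, we show that coming within $\epsilon$ of the best average payoff takes $2^{\tilde\Theta(\sqrt{Q/\epsilon})}$ rounds in the worst case. This holds for every $\epsilon$ between $1/Q$ and a small constant. The lower bound applies to randomized learners, and to automata that support a Pareto efficient, individually rational payoff. The upper bound is attained by a deterministic learner who knows $Q$ and cannot reset her opponent.

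We also show that for fixed $\epsilon$, the time is polynomial if only a bounded number of states is possible in each round.

**Keywords:** Learning, repeated games, automata, reciprocity, lower bounds

## 1 Introduction

A player who is not told her opponent's strategy has to discover it by playing. Mor, Goldman and Rosenschein [1996] studied the case in which player A follows a fixed finite automaton and player B tries to learn a best response. They showed that B may need exponential time, even if the automaton is designed to support an equilibrium payoff. They then proposed a class of simple automata, meant to be small enough for B to enumerate.

We ask how far one can get by restricting the *behavior* of the automaton instead. Their hard automaton forgives B only after she plays a secret string of $C$s and $D$s in the Prisoner's Dilemma (Figure 1). It refuses to forgive her if she cooperates too much. Many familiar strategies never do this: Tit-for-Tat, Tit-for-Two-Tats, or any rule that punishes when the number of recent defections passes a threshold. We call such strategies reciprocal.

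| | B plays $C$ | B plays $D$ |
|---|---|---|
| **A plays $C$** | $R,\ R$ | $S,\ T$ |
| **A plays $D$** | $T,\ S$ | $P,\ P$ |

*Figure 1: The stage game. A's payoff is listed first.*

A reciprocal automaton that accepts a password must also accept every more cooperative string. It might therefore seem unable to keep a secret of any value. We show that it can, but that with $Q$ states it can hide only about $\sqrt{Q/\epsilon}$ bits that are worth $\epsilon$ per round.

More precisely, suppose that A's automaton is connected and reciprocal, that it has at most $Q$ states, and that at most $W$ of them are possible in any given round. Put

$$\mu=\min\{\sqrt{Q/\epsilon},\ W/\epsilon\}.$$

There are positive constants $c,c',\epsilon_0$, depending only on the payoffs, with the following property. For $1/Q\le\epsilon\le\epsilon_0$ and $W\ge36$, the worst-case time $TL_\epsilon$ that B needs to come within $\epsilon$ of her best average payoff satisfies

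$$2^{c\mu}\ \le\ TL_\epsilon\ \le\ 2^{c'\mu\log^2Q}.$$

Taking $W=Q$ removes the restriction on $W$. For a fixed small $\epsilon$, reciprocity thus reduces the learning time from exponential to $2^{Q^{1/2+o(1)}}$, and no further. At $\epsilon=1/Q$ the time is exponential again.

### 1.1 Related Work

Automata were introduced as boundedly rational players by Neyman [1985] and Rubinstein [1986]. Gilboa and Samet [1989] showed that an unrestricted player can eventually respond optimally to any connected automaton. Fortnow and Whang [1994] showed that this takes polynomial time in matching pennies, but exponential time in the Prisoner's Dilemma. The lower bound of [Mor *et al.*, 1996] builds on their construction. Later positive results restrict the cover time of the automaton [Freund *et al.*, 1995] or the length of the opponent's recall [Masoumian and Wright, 2024]. We restrict neither, and we know of no earlier subexponential bound for reciprocal automata.

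Reciprocity is a form of monotonicity. Angluin [1988] showed that a monotone formula can hide a term from membership queries, by choosing one variable from each of many pairs. Our lower bound uses her device, and adds a counter that makes the hidden term valuable. For arbitrary monotone set systems, even approximate optimization takes exponentially many queries (see [Esmer *et al.*, 2023]). Our upper bound therefore has to combine monotonicity with the limit on the number of states.

Wang [2024], following Ajtai *et al.* [2022], proved that a deterministic program needs large width to count even approximately. Our argument for bounded width is in the same spirit. The general case is harder, because an automaton can use the same state at many different times. Finally, our learner uses the observation tables of Angluin [1987] and the counterexample analysis of Rivest and Schapire [1993]. Their algorithms rely on a teacher who supplies counterexamples. Our main task is to replace that teacher by a short list of experiments.

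### 1.2 Outline of this paper

Section 2 defines reciprocal automata and learning time.

Section 3 contains the main argument. It constructs one list of experiments that reaches all the states of a nearly optimal cycle in every connected reciprocal automaton of a given size.

Section 4 proves the lower bound, and then turns the list into a learning algorithm.

## 2 Preliminaries

We assume $T>R>P>S$ and $2R>T+S$, and normalize so that $S=0$ and $T=1$. Logarithms are to base 2.

**Def. 1 [Automata]** An automaton has finitely many states, an initial state $q_0$, and a move $\mathrm{out}(q)\in\{C,D\}$ in each state. Its transitions are determined by B's moves. We write $qx$ for the state reached from $q$ when B plays the word $x$, and $r(q,b)$ for B's payoff from playing $b$ in state $q$. The automaton is *connected* if every state is reachable from every other. Its *width* is $\max_t|\{q_0x:|x|=t\}|$.

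A cycle is a closed path with no repeated state, and its *mean* is B's average payoff along it. The best long-run payoff against a connected automaton $A$ is the largest mean of a cycle, denoted $\mathrm{val}(A)$.

**Def. 2 [Support]** Following [Mor *et al.*, 1996], an automaton *supports* $\langle\alpha,\beta\rangle$ if some cycle gives A and B these average payoffs, and every cycle that gives A less than $\alpha$ gives B less than $\beta$.

**Def. 3 [Reciprocity]** Order the moves by $D<C$, and compare words of equal length letter by letter. An automaton is *reciprocal* if $x\ge y$ implies $\mathrm{out}(q_0x)\ge\mathrm{out}(q_0y)$. We denote by $Rec(Q)$ the class of connected reciprocal automata with at most $Q$ states, and by $Rec(Q,W)$ those among them of width at most $W$.

**Def. 4 [Learning time]** $TL_\epsilon(\mathcal C)$ is the least $t$ for which B has a strategy, possibly randomized, with the following guarantee. Against every $A\in\mathcal C$ and for every $t'\ge t$, her expected average payoff over the first $t'$ rounds is at least $\mathrm{val}(A)-\epsilon$.

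B knows the payoffs, the class $\mathcal C$ and $\epsilon$. She observes A's moves, but not his states.

Write $q\succeq q'$ if $\mathrm{out}(qx)\ge\mathrm{out}(q'x)$ for all words $x$. In a connected reciprocal automaton:

- if $q\succeq q'$ and $x\ge y$, then $qx\succeq q'y$;
- if $q\succeq q'$, then $r(q,b)\ge r(q',b)$ for both moves $b$.

Merging states that behave identically changes no play, and increases neither the size nor the width. In all upper bounds we therefore assume that this has been done, so that $\succeq$ is a partial order.

**Proposition 1** *In an automaton of $Rec(Q)$, the $C$-transitions form exactly one cycle, called the* home cycle. *No two of its states are comparable. If $z$ lies on it, then for every word $x$ and every $t\ge Q$,*

$$zxC^t=zC^{|x|+t}.\tag{1}$$

**Proof.** Let $z$ lie on a cycle of $C$-transitions of length $p$. If $z\preceq zC^d$, then $z\preceq zC^d\preceq\dots\preceq zC^{pd}=z$, so $zC^d=z$. Hence the states of this cycle are incomparable.

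Given $x$, choose $y$ with $|y|<Q$ and $zxy=z$. Then $z=zxy\preceq zxC^{|y|}\preceq zC^{|xy|}$. By incomparability these states are all equal, and appending more $C$s gives (1). Every state has the form $zx$, so there is no other cycle of $C$-transitions. $\square$

## 3 Designing a Universal List of Experiments

**Def. 5 [Guide]** A set $X$ of words is an *$\epsilon$-guide* for $A$ if, for every state $z$ on the home cycle, the set $zX=\{zx:x\in X\}$ contains all the states of some cycle of mean greater than $\mathrm{val}(A)-\epsilon$.

A guide need not contain a word that runs around this cycle. Each state may be reached by a different word.

**Theorem 1** *Let $Q\ge2$, $1\le W\le Q$ and $0<\epsilon\le1$.*

1. *There is a set of $Q^{O(W/\epsilon)}$ words that is an $\epsilon$-guide for every automaton in $Rec(Q,W)$.*
2. *There is a set of $2^{O(\sqrt{Q/\epsilon}\,\log^2(Q/\epsilon))}$ words that is an $\epsilon$-guide for every automaton in $Rec(Q)$.*

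*In both cases the words have length $\mathrm{poly}(Q/\epsilon)$, and can be listed in time $\mathrm{poly}(Q/\epsilon)$ times the stated bound.*

**Proof.** There are three stages. We first show that a set of words that fails to be a guide gives rise to a sequence of potential functions. We then use these functions, once for each part of the theorem, to find more states than the automaton has.

**Stage 1: potentials.** Let $X$ be either of the two sets defined below, and let $z$ be on the home cycle. Put $U=zX$ and $\beta_0=\mathrm{val}(A)-\epsilon$. Assume, for a contradiction, that every cycle whose states lie in $U$ has mean at most $\beta_0$.

In each case we will construct a *ladder*

$$L_0\subseteq L_1\subseteq\dots\subseteq L_J\subseteq U.$$

This means that $L_0$ is the home cycle, each $L_k$ is closed under $C$-transitions, and $L_kD\subseteq L_{k+1}$ for $k<J$. Since $U$ contains the home cycle, $0\le\beta_0\le1$.

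For $q\in U$, let $g(q)$ be the largest sum of the quantities $r-\beta_0$ along a walk, possibly empty, that starts at $q$ and stays in $U$. Deleting a cycle from the walk does not decrease this sum. Hence $0\le g\le Q$, and

$$g(qb)\le g(q)+\beta_0-r(q,b)\qquad\text{whenever }q,qb\in U.\tag{2}$$

Fix an optimal cycle of $A$, of length $n$. Write its states and moves as periodic sequences $s_i,w_i$ $(i\in\mathbb Z)$, with $s_{i+1}=s_iw_i$. Define $a(0)=0$ and $a(i+1)=a(i)+r(s_i,w_i)-\beta_0$. Then

$$|a(i+1)-a(i)|\le1,\qquad a(i+n)=a(i)+\epsilon n.$$

Call a pair $(q,i)$ *admissible* if $q\in U$ and $q\succeq s_i$. Its *score* is $g(q)+a(i)$. Two operations preserve admissibility, provided that the new state is in $U$:

- *Following* leads to $(qw_i,i+1)$. The score does not increase, by (2) and $r(q,w_i)\ge r(s_i,w_i)$.
- *Cooperating* leads to $(qC,i+1)$. The score increases by at most $r(s_i,w_i)-r(q,C)\le1$.

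Let $F_k(i)$ be the least score of an admissible pair $(q,j)$ with $q\in L_k$ and $j\ge i$. There is such a pair for every $j$, even in $L_0$: if $s_j=zx$, then $zC^{|x|}\succeq s_j$. The minimum exists because $a(j)\to\infty$.

**Lemma 1.1**

- (a) $F_k(i)\le F_k(i+1)\le F_k(i)+1$, *and* $F_k(i+n)=F_k(i)+\epsilon n$.
- (b) $F_{k+1}(i+1)\le F_k(i)$ *for* $k<J$.
- (c) $0\le F_0(i)-F_J(i)\le Q$.

**Proof.** Monotonicity and periodicity follow from the definition. Let $(q,j)$ attain $F_k(i)$. If $j>i$, this pair also counts for $F_k(i+1)$ and $F_{k+1}(i+1)$. If $j=i$, cooperating gives (a) and following gives (b). For (c), we have $F_J\le F_0$, and both values lie between $\min_{j\ge i}a(j)$ and $Q+\min_{j\ge i}a(j)$. $\square$

**Stage 2: bounded width.** Let $J=\lceil W/\epsilon\rceil$. Let $X$ consist of the words with at most $J$ defections in which every run of $C$s is shorter than $Q$. There are at most $(J+1)Q^{J+1}$ such words. Let $L_k$ be the set of states reachable from $z$ with at most $k$ defections. Any run of $C$s can be shortened to fewer than $Q$ letters without changing its endpoint, so this is a ladder with $L_J=U$.

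Let $p$ be the length of the home cycle, and call $qC^Q$ the *class* of $q$. By (1), $zx$ and $zx'$ have the same class exactly when $|x|\equiv|x'|\pmod p$. Prefixing powers of $C^p$, we can reach all states of one class by words of equal length. Each class therefore has at most $W$ states, and $A$ has at most $pW$ states.

It also follows that $p$ divides $n$, and that the class of $s_i$ determines $i\bmod p$. Comparable states have the same class, by Proposition 1.

Fix $k<J$. By Lemma 1.1(a), at least $\epsilon n$ indices $0\le i<n$ satisfy $F_{k+1}(i)<F_{k+1}(i+1)$. For such an $i$, the value $F_{k+1}(i)$ is attained by a pair $(q,i)$. Its score is less than $F_k(i)$ by Lemma 1.1(b), so $q\in L_{k+1}\setminus L_k$. Moreover, $q$ has the class of $s_i$.

These indices cover at least $\epsilon p$ residues modulo $p$. Hence $|L_{k+1}\setminus L_k|\ge\epsilon p$, and $|L_J|\ge p+J\epsilon p>pW$. This contradiction proves part 1.

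**Stage 3: arbitrary width.** Now a few defections may not suffice, since B may have to run down a long counter. We let her guess a short dictionary and reuse pieces of it.

Let $K$ be the power of two with $\sqrt{Q/\epsilon}\le K<2\sqrt{Q/\epsilon}$. The numbers $\ell=2,4,\dots,K$ are called *scales*. Put

$$J=\Big\lceil\frac{60\,Q\log K}{\epsilon K}\Big\rceil,\qquad \Lambda=\lceil\ln Q\rceil+1,\qquad M=\Lambda K\log K+K+1.$$

Let $X$ consist of all words

$$C^{t_0}u_1C^{t_1}\cdots u_JC^{t_J},\qquad 0\le t_j<Q,$$

in which $u_1,\dots,u_J$ are contiguous subwords, possibly empty, of one common word of length $M$. Then $|X|\le2^M(M+1)^{2J}Q^{J+1}$. Since $J=O(K\log K)$, this is within the stated bound.

The *window* $(i,\ell)$ is the word $w_i\cdots w_{i+\ell-1}$. Starting from the home cycle $L_0$, we define the ladder inductively. Given $L_k$, put

$$N_k(i,\ell)=\{quC^t:\ q\in L_k,\ u\text{ a suffix of the window }(i,\ell),\ t\ge0\}.$$

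A state is *$k$-popular* if, for some scale $\ell$, it belongs to $N_k(i,\ell)$ for at least $\ell n/K$ indices $0\le i<n$. Let $L_{k+1}$ consist of $L_k$, the states $qDC^t$ with $q\in L_k$ and $t\ge0$, and the $k$-popular states. Each of these three sets is closed under $C$-transitions.

**Lemma 1.2** *$U$ contains $L_J$, and every state $quC^t$ with $q\in L_{J-1}$, $|u|\le K$ and $t\ge0$.*

**Proof.** For each state that first enters the ladder by being popular, fix a scale $\ell$ and a set of indices that witness this. For each scale $\ell$, draw $\Lambda K/\ell$ indices independently and uniformly. A given witness set is missed with probability at most $e^{-\Lambda}<1/Q$. Hence some choice of indices meets all the witness sets.

Concatenate the chosen windows and the letter $D$. The result has length $M-K$. By induction on $k$, every state of $L_k$ is reached from $z$ by $k$ subwords of it, with runs of $C$s before, between and after them. The remaining $K$ letters of the common word can hold any $u$. $\square$

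Define

$$Z(i,\ell)=\bigcup_{k<J}\big(N_k(i,\ell)\setminus L_{k+1}\big),\qquad Y(i,\ell)=\bigcup_{k<J}\big[F_k(i),\,F_{k+1}(i+\ell)\big).$$

The first set contains the states that the window reaches ahead of the ladder. The second is a finite union of real intervals, some possibly empty, and measures the window's advantage in score. We write $\mathrm{len}$ for total length.

**Lemma 1.3** *For each scale, $\sum_{i=0}^{n-1}|Z(i,\ell)|\le Q\ell n/K$.*

**Proof.** Let $q$ belong to some $Z(i,\ell)$, and let $k<J$ be the largest index with $q\notin L_{k+1}$. The sets $N_k(i,\ell)$ grow with $k$, so $q\in Z(i,\ell)$ implies $q\in N_k(i,\ell)$. Since $q$ is not $k$-popular, this holds for fewer than $\ell n/K$ indices $i$. $\square$

**Lemma 1.4** $\mathrm{len}\,Y(i,\ell)\le9\,|Z(i,\ell)|$.

**Proof.** Consider $k<J$ with $F_k(i)<F_{k+1}(i+\ell)$, and let $(q,j)$ attain $F_k(i)$. Then $j<i+\ell$, since otherwise the pair would also count for $F_{k+1}(i+\ell)$.

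Follow from index $j$ to index $i+\ell$, reaching a state $v_0$. Then cooperate, passing through the states $v_t=v_0C^t$, until the first $\tau$ with $v_\tau\in L_{k+1}$. Such a $\tau$ exists by Proposition 1, and all the states visited are in $U$ by Lemma 1.2. The states $v_0,\dots,v_{\tau-1}$ belong to $Z(i,\ell)$. They are distinct, since a repetition would give a second cycle of $C$-transitions.

Let $\sigma$ be the score of the admissible pair $(v_\tau,i+\ell+\tau)$. Then

$$F_k(i)<F_{k+1}(i+\ell)\le\sigma\le F_k(i)+\tau.$$

Put $h(v)=g(v)+a(i+\ell)$, a function that does not depend on $k$. We have

$$h(v_0)\le F_k(i),\qquad h(v_{t+1})\le h(v_t)+1,\qquad h(v_\tau)\ge\sigma-\tau>F_k(i)-\tau,$$

where the middle inequality comes from (2). Therefore the interval

$$I_k=[F_k(i)-2\tau,\ F_k(i)+\tau]$$

contains $h(v_0),\dots,h(v_{\tau-1})$. It also contains $[F_k(i),F_{k+1}(i+\ell))$.

Thus the intervals $I_k$ cover $Y(i,\ell)$, and each contains the $h$-values of at least $\mathrm{len}(I_k)/3$ states of $Z(i,\ell)$. Repeatedly select a longest remaining interval and discard those that meet it. The selected intervals are disjoint, so they account for disjoint sets of states. Tripling them about their centers covers all the $I_k$. The lemma follows. $\square$

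**Lemma 1.5** $\epsilon J\le(54\log K+2)\,Q/K$.

**Proof.** For real $y$, let $t_k(y)$ be the least integer $i$ with $F_k(i)>y$. Thus $F_k(i)\le y$ exactly when $i<t_k(y)$. By Lemma 1.1(b), the $J$ *gaps* $t_{k+1}(y)-t_k(y)$ are positive integers. We count them by size.

If a measurable set $E\subseteq\mathbb Z\times\mathbb R$ is invariant under the shift $(i,y)\mapsto(i+n,y+\epsilon n)$, then

$$\sum_{i=0}^{n-1}\mathrm{len}\{y:(i,y)\in E\}=\int_0^{\epsilon n}\big|\{i\in\mathbb Z:(i,y)\in E\}\big|\,dy.\tag{3}$$

Indeed, each side measures $E$ within a fundamental domain of the shift.

First take $E=\{(i,y):F_J(i)\le y<F_0(i)\}$. The left side of (3) is at most $nQ$, by Lemma 1.1(c). The integrand on the right is $t_J(y)-t_0(y)$, the sum of the gaps. So the number of gaps larger than $K/2$ has integral at most $2Qn/K$ over $[0,\epsilon n)$.

Next fix a scale $\ell$, and let $\nu_\ell(y)$ be the number of gaps whose size is in $(\ell/4,\ell/2]$. We have $y\in Y(i,\ell)$ exactly when, for some $k$,

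$$i<t_k(y)<t_{k+1}(y)\le i+\ell.$$

Each gap counted by $\nu_\ell(y)$ satisfies this for at least $\ell/2$ integers $i$, and each $i$ serves at most three such gaps. Hence $y\in Y(i,\ell)$ for at least $\ell\nu_\ell(y)/6$ integers $i$. Apply (3) to $E=\{(i,y):y\in Y(i,\ell)\}$, and then Lemmas 1.4 and 1.3:

$$\int_0^{\epsilon n}\nu_\ell(y)\,dy\le\frac6\ell\cdot9\cdot\frac{Q\ell n}{K}=\frac{54\,Qn}{K}.$$

The $\log K$ scales account for all gaps of size at most $K/2$. Summing gives $\epsilon nJ\le(54\log K+2)Qn/K$. $\square$

Since $\log K\ge1$, Lemma 1.5 contradicts the choice of $J$. This proves part 2, and with it Theorem 1. $\square$

## 4 Hard and Learnable Reciprocal Strategies

### 4.1 A Reciprocal Strategy That Is Hard to Learn

**Theorem 2** *There are $c,\epsilon_0>0$, depending only on the payoffs, such that for $1/Q\le\epsilon\le\epsilon_0$ and $W\ge36$,*

$$TL_\epsilon(Rec(Q,W))\ge2^{c\mu},\qquad\mu=\min\{\sqrt{Q/\epsilon},\,W/\epsilon\}.$$

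*The bound already holds for automata that all support one fixed payoff vector, which is Pareto efficient and gives each player more than $P$.*

**Proof.** The automata play Tit-for-Tat on blocks of rounds. Fix an integer $\lambda\ge2$ with $1+P/\lambda\le2R$ and $R(1-1/\lambda)>P$. Put

$$\eta=(1-R)/\lambda,\qquad\alpha=R(1-1/\lambda),\qquad\beta=R+\eta.$$

Both $\alpha$ and $\beta$ exceed $P$. The vector $\langle\alpha,\beta\rangle$ lies on the Pareto efficient segment from $\langle R,R\rangle$ to $\langle S,T\rangle$.

Let $m,k$ be integers with $1\le k\le m/2$. Divide the play into blocks of $\lambda m$ rounds. The first $2m$ rounds of a block form $m$ pairs, and the rest form its tail. A block of B's moves is *regular* if its tail is all $C$ and none of its pairs is $DD$. A *key* is a regular block with no pair $CC$, so there are $2^m$ keys.

For a key $\kappa$, the automaton $A_\kappa$ *accepts* a block $x$ if

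- $x$ is regular and has at least $k$ pairs $CC$, or
- $x\ge\kappa$.

It cooperates throughout the first block. In each later block it cooperates throughout if it accepted the previous block, and defects throughout otherwise. The automaton $A_\emptyset$ is the same, but uses only the first acceptance rule.

**Lemma 2.1** *$A_\kappa\in Rec(18\lambda mk,\,18k)$. It supports $\langle\alpha,\beta\rangle$, and $\mathrm{val}(A_\kappa)=\beta$. Against $A_\emptyset$, B's average payoff over the first $N$ blocks is at most $\beta-\eta k/m+1/N$.*

**Proof.** Changing a $D$ to a $C$ preserves acceptance, so $A_\kappa$ is reciprocal.

A state records the position in the block and A's current move. It also records either that the block is irregular, or the following data: the number of pairs $CC$ so far (capped at $k$), whether $x\ge\kappa$ so far, and the first letter of an unfinished pair. This makes at most $2(4(k+1)+1)\le18k$ states per position. Keep only the reachable states. Completing the current block and then playing an all-$C$ block leads to the initial state, so the automaton is connected.

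An accepted block has at most $m$ defections, with equality only for $\kappa$. For $A_\emptyset$ it has at most $m-k$. B's average payoff in a block with $d$ defections is as follows.

| | block accepted | block rejected |
|---|---|---|
| **A cooperates** | $R+\eta d/m$ | at most $1$ |
| **A defects** | at most $P/\lambda$ | at most $P$ |

Blocks of the two off-diagonal kinds alternate, and one of each kind together average at most $R$. So the cycle that repeats $\kappa$ yields $\langle\alpha,\beta\rangle$, and every other cycle gives B less. In $N$ blocks at most one off-diagonal block is unmatched, which gives the bound for $A_\emptyset$. $\square$

**Lemma 2.2** *Let $N=\lceil2^{m/4}\rceil$. For every strategy of B there is a key $\kappa$ such that her expected average payoff over $N$ blocks against $A_\kappa$ is at most $\beta-\eta k/m+3\cdot2^{-m/4}$.*

**Proof.** Fix B's random choices and let her play $N$ blocks against $A_\emptyset$. The play against $A_\kappa$ is identical, unless one of these blocks $x$ is accepted by $A_\kappa$ and rejected by $A_\emptyset$. Such an $x$ is regular, has fewer than $k$ pairs $CC$, and agrees with $\kappa$ on all its other pairs. Each block therefore exposes fewer than $2^k$ keys.

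For a uniformly random key, the plays differ with probability at most $N2^{k-m}\le2\cdot2^{-m/4}$. Payoffs lie in $[0,1]$, so the claim follows from Lemma 2.1 by averaging. $\square$

Now take $m=\lfloor\eta\mu/72\rfloor$ and $k=\lceil2\epsilon m/\eta\rceil$. Since $\mu\le Q$, $\epsilon\mu^2\le Q$ and $\epsilon\mu\le W$,

$$18k\le18+\frac{\epsilon\mu}{2}\le W,\qquad18\lambda mk\le\frac{\mu}{72}\Big(18+\frac{\epsilon\mu}{2}\Big)\le Q.$$

Also $\mu\ge1/\epsilon\ge1/\epsilon_0$. Choosing $\epsilon_0\le\eta/8$ small enough therefore ensures that $m\ge4$ and $6\cdot2^{-m/4}<\eta/m$. Then $k\le m/4+1\le m/2$, as required.

By Lemma 2.2, after $N$ blocks B still falls short of $\beta$ by more than $\eta k/(2m)\ge\epsilon$. Hence $TL_\epsilon>2^{m/4}$. $\square$

For comparison, let the automaton accept only $\kappa$ and the all-$C$ block. It is no longer reciprocal, and it needs no counter, so it has $O(m)$ states and constant width. The same argument then gives a lower bound of $2^{\Omega(Q)}$ for every fixed $\epsilon\le\eta/2$. Both of the following bounds thus depend on reciprocity.

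### 4.2 Learning Reciprocal Strategies

**Theorem 3** *For $Q\ge2$ and $1/Q\le\epsilon\le1$,*

$$TL_\epsilon(Rec(Q))\le2^{O(\sqrt{Q/\epsilon}\,\log^2Q)}\qquad\text{and}\qquad TL_\epsilon(Rec(Q,W))\le Q^{O(W/\epsilon)}.$$

*Both bounds are attained by a deterministic learner. For fixed rational payoffs, the same bounds hold for her computation time until she settles on a word to repeat.*

**Proof.** Let $X$ be the appropriate $(\epsilon/4)$-guide from Theorem 1, and put $X^+=X\cup XC\cup XD$.

B cannot reset the automaton, but Proposition 1 provides a substitute. In the operation Home$(p)$, she plays $C$ for $Q$ rounds, and goes on playing $C$ until the total number of rounds played is a multiple of $p$. If $p$ is the length of the home cycle, then by (1) this always ends in the same state $z$ of that cycle. To *query* a word $x$, she performs Home$(p)$, plays $xC$, and records A's move in the last round. For the correct $p$, the answer is $\mathrm{out}(zx)$.

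B does not know $p$, so the algorithm in Figure 2 tries every value. The graph $G$ in it is defined as follows. For $x\in X^+$, let $\mathrm{row}(x)$ be the vector of answers to the queries $xe$, for $e\in E$. Its entry for the empty word is the move that the row *predicts*. The vertices of $G$ are the distinct rows. For each $x\in X$ and each move $b$, there is an edge from $\mathrm{row}(x)$ to $\mathrm{row}(xb)$, with label $b$ and *witness* $x$. Its weight is B's payoff for playing $b$ against the move predicted by $\mathrm{row}(x)$.

```
Learn:
  For θ = 1, 1 − ε/4, 1 − 2ε/4, ...
    For p = 1 to Q
      If Search(p) returns (u, v) with v ≥ θ, play u forever

Search(p):
  E ← {empty word}
  Repeat Q times {
    Query xe for all x in X⁺ and e in E, and build G
    If G has more than Q vertices, or no cycle, then fail
    Find a cycle of G with the largest mean weight v;
      let u be its label and x₀ the witness of its first edge
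    Home(p); play x₀; play u for Q times
    If A's moves during the copies of u were all as predicted
      by the cycle, return (u, v)
    Let y be the part of u^Q played before the first wrong prediction
    Add all suffixes of y to E
  }
  fail
```

*Figure 2: The learner*

**Lemma 3.1** *If Search$(p)$ returns $(u,v)$, for any $p$, then continuing to repeat $u$ gives B average payoff $v$ in every repetition.*

**Proof.** Consider A's states before each of the $Q$ copies of $u$, and after the last. Two of these $Q+1$ states coincide. So every later copy of $u$ starts in a state from which the predictions have already been confirmed. $\square$

**Lemma 3.2** *If $p$ is the length of the home cycle, then Search$(p)$ returns a pair with $v>\mathrm{val}(A)-\epsilon/4$.*

**Proof.** Here $\mathrm{row}(x)$ depends only on the state $zx$, so $G$ has at most $Q$ vertices. Since $X$ is a guide, $zX$ contains a cycle of mean greater than $\mathrm{val}(A)-\epsilon/4$. That cycle maps to a closed walk in $G$ with the same weights. Hence $v>\mathrm{val}(A)-\epsilon/4$ in every iteration.

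Suppose that a prediction fails after $y=b_1\cdots b_d$. Let $x_0,x_1,\dots$ be the witnesses along the chosen cycle, repeated periodically. Put

$$o_j=\mathrm{out}(z\,x_j\,b_{j+1}\cdots b_d),\qquad0\le j\le d.$$

The observed move is $o_0$ and the predicted move is $o_d$. So $o_j\ne o_{j+1}$ for some $j$. The words $x_jb_{j+1}$ and $x_{j+1}$ had the same row, and the new suffix $b_{j+2}\cdots b_d$ separates them.

Each wrong prediction thus increases the number of distinct rows. This can happen at most $Q-1$ times. $\square$

By Lemma 3.2, B stops searching no later than the first $\theta\le\mathrm{val}(A)-\epsilon/4$. By Lemma 3.1, she then earns $v\ge\theta>\mathrm{val}(A)-\epsilon/2$ in every repetition of $u$.

For every $p$, correct or not, we have $|u|\le Q$, and $E$ contains $O(Q^3)$ words of length at most $Q^2$. The searches therefore take $t_1\le|X|\cdot\mathrm{poly}(Q/\epsilon)$ rounds in all. B's total payoff over $t$ rounds is at least $tv-t_1-Q$, so $TL_\epsilon\le\lceil2(t_1+Q)/\epsilon\rceil$. The stated bounds follow from Theorem 1 and $\epsilon\ge1/Q$. A cycle of largest mean can be found in polynomial time [Karp, 1978], which gives the bound on computation. $\square$

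For fixed $W$ and $\epsilon$, the second bound is polynomial in $Q$. It could not be obtained by enumerating the class. With $k=1$, the automata of Section 4.1 already give $2^{\Omega(Q)}$ strategies of width at most 18, each with a different optimal cycle.

## 5 Conclusions and Future Work

We have determined how long it takes to learn an $\epsilon$-best response to a connected reciprocal automaton, for $1/Q\le\epsilon\le\epsilon_0$, up to a factor of $O(\log^2Q)$ in the exponent. For fixed small $\epsilon$ the time is superpolynomial but subexponential. Requiring the automaton to support an efficient, individually rational payoff does not change this, while bounding its width makes the time polynomial.

The logarithmic gap remains open. So does the case of an opponent who randomizes, since both the home cycle and the test in Lemma 3.1 rely on determinism.

The upper bounds use only one feature of the Prisoner's Dilemma: whatever B does, she prefers A to cooperate. They therefore hold in every $2\times2$ game with this feature and payoffs in $[0,1]$. In games with more actions, B may have no single most cooperative move. It would be interesting to know which weaker forms of reciprocity still rule out exponential learning time there.

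## References

[Ajtai *et al.*, 2022] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, and S. Zhou. The white-box adversarial data stream model. In *Proceedings of PODS*, 2022.

[Angluin, 1987] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[Angluin, 1988] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[Esmer *et al.*, 2023] B. C. Esmer, A. Kulik, D. Marx, D. Neuen, and R. Sharma. Approximate monotone local search for weighted problems. arXiv:2308.15306, 2023.

[Fortnow and Whang, 1994] L. Fortnow and D. Whang. Optimality and domination in repeated games with bounded players. In *Proceedings of STOC*, 1994.

[Freund *et al.*, 1995] Y. Freund, M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, and R. E. Schapire. Efficient algorithms for learning to play repeated games against computationally bounded adversaries. In *Proceedings of FOCS*, 1995.

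[Gilboa and Samet, 1989] I. Gilboa and D. Samet. Bounded versus unbounded rationality: The tyranny of the weak. *Games and Economic Behavior*, 1:213–221, 1989.

[Karp, 1978] R. M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics*, 23:309–311, 1978.

[Masoumian and Wright, 2024] A. Masoumian and J. R. Wright. Model selection for average reward RL with application to utility maximization in repeated games. arXiv:2411.06069, 2024.

[Mor *et al.*, 1996] Y. Mor, C. V. Goldman, and J. S. Rosenschein. Learn your opponent's strategy (in polynomial time)! In *Adaption and Learning in Multi-Agent Systems*, LNCS 1042. Springer, 1996.

[Neyman, 1985] A. Neyman. Bounded complexity justifies cooperation in the finitely repeated prisoners' dilemma. *Economics Letters*, 19:227–229, 1985.

[Rivest and Schapire, 1993] R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103:299–347, 1993.

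[Rubinstein, 1986] A. Rubinstein. Finite automata play the repeated prisoner's dilemma. *Journal of Economic Theory*, 39:83–96, 1986.

[Wang, 2024] Y. Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.
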